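# NECESSARY AND SUFFICIENT CONDITIONS FOR THE EXISTENCE OF DENSITY ESTIMATES WITH VANISHING INTEGRATED AND MEAN-INTEGRATED LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_n$ be a nonnegative estimate of a density $f$, based on $n$ independent observations, and let its error be $m_{nL}=\int L(x,f_n(x),f(x))\,dx$. All that is known of $f$ is that $\int\psi(x,f(x))\,dx<\infty$. The loss $L(x,s,t)$ is continuous where $s>0$ and, for $t>0$, is small only when $s$ is near $t$. The function $\psi(x,t)$ is finite and continuous for $t>0$, and equals $0$ or $\infty$ at $t=0$. We give one explicit condition on $(L,\psi)$ which is necessary and sufficient for some estimator to be consistent at every such $f$. It is the same for convergence in probability, almost surely and in the mean. For example, the integrated $r$-th order error can be made to vanish for all densities in $L_r(R^d)$ if and only if $r\ge1$. The power divergence of order $\alpha>1$ can be made to vanish for all densities in $L_p$ of the unit cube, $p\geq 1$, if and only if $p(2-\alpha)\ge1$.

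---

Let $X_1,\dots,X_n$ be independent observations with a common density $f$ on a Borel set $S\subset R^d$. Write $\lambda$ for Lebesgue measure. Integrals are over $S$ unless otherwise indicated. By an estimator we mean a nonnegative Borel function $f_n(x)=f_n(x;X_1,\dots,X_n)$, which need not integrate to one. Let $L(x,s,t)\in[0,\infty]$ be the price of reporting the value $s$ at $x$ when the true value is $t$. The integrated loss and the mean-integrated loss are

$$m_{nL}=\int L(x,f_n(x),f(x))\,dx,\qquad M_{nL}=E(m_{nL}).\tag{1}$$

Weighted and unweighted $r$-th order errors, the squared Hellinger distance, and the information and $\chi^2$ divergences all have this form.

Consistency without smoothness assumptions has been studied mostly one loss at a time. For $L=|s-t|$ every density can be estimated, by the histogram (Abou-Jaoude [1]) or by the kernel estimate (Devroye [8]). For $L=|s-t|^r$, $r\ge1$, Chen and Zhao [6] showed that the histogram needs only $\int f^r<\infty$, and that almost sure and mean convergence hold under the same conditions. Sufficient conditions for the information, $\chi^2$ and other divergences are given in [3], [10] and [4]. For the information divergence some restriction is unavoidable, even on a countable alphabet [11]. There are also topological criteria for the existence of consistent estimates and tests ([12], [7], [5]), but they do not say which losses allow consistent density estimation.

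This paper answers that question for general losses, and for classes defined by an integrability condition,

$$F_\psi=\Big\{\text{densities } f \text{ on } S:\ \int\psi(x,f(x))\,dx<\infty\Big\}.\tag{2}$$

Such a condition can restrict the peaks, the tails and the small values of $f$. Throughout, $L$ and $\psi$ are Borel functions with values in $[0,\infty]$, the class $F_\psi$ is not empty, and for every $x$:

$$L(x,t,t)=0,\ \text{ and } L(x,\cdot,\cdot) \text{ is continuous from }(0,\infty)\times[0,\infty)\text{ into }[0,\infty];\tag{3}$$

$$\text{if } t>0 \text{ and } L(x,s_j,t)\to0,\ \text{ then } s_j\to t;\tag{4}$$

$$\psi(x,\cdot)\text{ is finite and continuous on }(0,\infty),\ \text{ and }\psi(x,0)\in\{0,\infty\}.\tag{5}$$

We assume no convexity, monotonicity, triangle inequality or growth bound, and no regularity in $x$.

Fix any positive integrable function $q$ on $S$, and put

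$$\Psi(x,t)=\psi(x,t)+t+q(x)I(t>0).\tag{6}$$

Then $\Psi$ defines the same class as $\psi$. For $C>0$ define

$$a_C(x)=\sup_Y\ \big(E\,L(x,EY,Y)-C\,E\,\Psi(x,Y)\big)^+,\tag{7}$$

where $Y$ ranges over the nonnegative random variables which take exactly two values and have $E\Psi(x,Y)<\infty$. One may think of $Y$ as the values of $f$ inside a cell too small for the sample to resolve, and of $EY$ as what the sample shows of them.

**Theorem 1.** *Under (3)–(5), the following three statements are equivalent.*

*(i) Some estimator satisfies*

$$m_{nL}\to0\ \text{ in probability, for every } f\in F_\psi.\tag{8}$$

*(ii) Some estimator satisfies*

$$m_{nL}\to0\ \text{ a.s.}\quad\text{and}\quad M_{nL}\to0,\qquad\text{for every } f\in F_\psi.\tag{9}$$

*(iii) The functions (7) satisfy*

$$\lim_{C\to\infty}\int a_C(x)\,dx=0.\tag{10}$$

When these statements hold we call $F_\psi$ *estimable* in the loss $L$. The estimator constructed for (ii) is a modified histogram on nonrandom partitions which depend on $L$ and $\psi$.

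On a cube, when $L$ and $\psi$ do not involve $x$, the ordinary histogram will do once its heights are clipped. Cut the $i$-th side of $[0,1)^d$ into equal intervals of length $h_{in}$, put $h_n=h_{1n}\cdots h_{dn}$, and let $\hat f_n$ be the histogram on this grid. For constants $k_n\to\infty$ put

$$f_n=\min\{\max\{\hat f_n,\,1/k_n\},\,k_n\}.\tag{11}$$

The bin width conditions of [6] then serve for every loss in which consistency is possible.

**Theorem 2.** *Let $S=[0,1)^d$, let $L$ and $\psi$ be free of $x$, and assume (3)–(5) and (10). If*

$$\max_{i}h_{in}\to0,\qquad nh_n\to\infty,\tag{12}$$

*then there are constants $k_n\to\infty$, not depending on $f$, for which (11) satisfies (9). Conversely, if (11) satisfies (8) for some $k_n\to\infty$, then (12) holds.*

The supremum in (7) involves only three real parameters, so (10) can be decided by direct calculation. Below, $w>0$ and $v\ge0$ are arbitrary finite Borel functions.

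**Corollary.** *(a) Let $L=w(x)|s-t|^r$, and consider the class $\int(wf^r+vf)<\infty$. For $r\ge1$ it is always estimable. For $0<r<1$ it is estimable if and only if*

$$\int w^{1/(1-r)}(1+v)^{-r/(1-r)}\,dx<\infty .$$

*Thus for $r<1$ no estimator makes $\int|f_n-f|^r$ tend to zero in probability for all densities in $L_r(R^d)$. The further assumption $E|X_1|^\gamma<\infty$, $\gamma>0$, makes this possible exactly when $\gamma>d(1-r)/r$.*

*(b) Let $S=R^d$ and $L=\Phi(|s-t|)$, where $\Phi$ is finite, continuous, nondecreasing, and vanishes exactly at $0$. The class $\int\Phi(f)<\infty$ is estimable if and only if, for some constant $K$,*

$$1+\Phi(s)/s\le K\,(1+\Phi(t)/t)\qquad\text{whenever } 0<s<t.$$

*(c) Let $L=t\log(t/s)-t+s$. The class $\int f(\log^+f+v)<\infty$ is estimable if and only if $\int e^{-cv}<\infty$ for some $c>0$.*

*(d) Let $\alpha>1$, and take the power divergence*

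$$L=t^\alpha s^{1-\alpha}-\alpha t+(\alpha-1)s,\tag{13}$$

*which is $\chi^2$ when $\alpha=2$. On the unit cube consider the class $\int(f^p+f^{-\kappa})<\infty$, where $p\ge1$, $\kappa\ge0$, and the second term is omitted when $\kappa=0$. It is estimable if and only if*

$$\kappa(p-\alpha)+p(2-\alpha)\ge1 .$$

*For $\alpha\ge2$ and any $S$, no class (2) satisfying (5) is estimable if $\psi(x,0)=0$ on a set of positive measure.*

In (c) and (d), $L=\infty$ when $s=0<t$. The case $w=1$, $r\ge1$ of (a) is contained in [6], and estimability in (c) follows from [3].

**Proof.** We begin with some conventions. By (3) and (5), the supremum in (7) is unchanged if the values and probabilities of $Y$ are required to be rational. Hence $a_C$ is Borel. It is nonincreasing in $C$.

Condition (10) does not depend on $q$. Indeed, if $a'_C$ is formed with another function $q'$, then $a'_{CN}\le a_C+C(q-Nq')^+$ for $N\ge1$, and the integral of the last term tends to $0$ as $N\to\infty$.

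Fix a density $f_0\in F_\psi$. Clearly (ii) implies (i). The rest of the argument has five parts, of which (A)–(C) prove Theorem 1.

### (A). Two consequences of (10)

Choose an integer $C_0\ge1$ such that $a=a_{C_0}$ is integrable. After discarding a null set, we may assume that $a(x)$ and $\Psi(x,f_0(x))$ are finite for all $x$.

We first turn (7) into a pointwise inequality. Fix $x$, $C\ge C_0$ and $s>0$, and write

$$D(t)=L(x,s,t)-C\Psi(x,t)-a_C(x),\qquad b_{C,s}(x)=\sup_{t>s}\frac{D(t)}{t-s}.$$

Rational $t$ suffice here, so $b_{C,s}$ is Borel. Let $0\le t_0<s<t_1$ with $\Psi(x,t_0)<\infty$. Applying (7) to the variable with values $t_0,t_1$ and mean $s$ gives

$$(t_1-s)D(t_0)+(s-t_0)D(t_1)\le0 .$$

Hence $b_{C,s}(x)\le-D(t_0)/(s-t_0)$. Also $D(s)\le0$. It follows that

$$L(x,s,t)\le C\Psi(x,t)+a_C(x)+b_{C,s}(x)(t-s)\qquad\text{for all }t\ge0,\tag{14}$$

the case $\Psi(x,t)=\infty$ being trivial. Since $L\ge0$ and $a_C\le a$, we also have, for $0<t_0<s<t_1$,

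$$-\frac{C\Psi(x,t_1)+a(x)}{t_1-s}\ \le\ b_{C,s}(x)\ \le\ \frac{C\Psi(x,t_0)+a(x)}{s-t_0}.\tag{15}$$

Next we find a value which can safely be reported where the sample gives no usable information. Put $A(x)=a(x)+\Psi(x,f_0(x))+q(x)$, a positive integrable function. We claim that there are a constant $C_1$ and a Borel function $g$ with $0<g\le2A$ such that

$$L(x,g(x),t)\le C_1\big(\Psi(x,t)+A(x)\big)\qquad\text{for all }t\ge0.\tag{16}$$

Fix $x$ and drop it from the notation. Let $\Psi_*$ be the greatest convex minorant of $\Psi$ on $[0,\infty)$. Then $\Psi_*(t)\ge t$ and $\Psi_*(f_0)<A$. Therefore $J=\{t:\Psi_*(t)\le2A\}$ is a subinterval of $[0,2A]$ containing $f_0$. Its length $\ell$ is positive, by convexity and the finiteness of $\Psi(f_0+1)$.

Take a rational $s$ in the middle third of $J$, and let $b=b_{C_0,s}$. By (14), the affine function $-(A+b(t-s))/C_0$ lies below $\Psi$, hence below $\Psi_*$. Evaluating it at $t=s\pm\ell/4$ gives

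$$|b|\le4(2C_0+1)A/\ell .$$

If $|t-f_0|>2\ell$, the point between $f_0$ and $t$ at distance $2\ell$ from $f_0$ is outside $J$. By convexity,

$$2A<A+\frac{2\ell}{|t-f_0|}\,\Psi(t).$$

Since $|s-f_0|\le\ell$, we obtain $A|t-s|/\ell\le3A+2\Psi(t)$ for every $t\geq 0$. Inserting these bounds in (14) gives $L(x,s,t)\le C_1(\Psi(t)+A)$ for all $t$, with $C_1=25C_0+13$.

Now let $g(x)$ be the first rational number in $(0,2A(x)]$, in a fixed enumeration, which has this property. The property need only be tested at rational $t$, so $g$ is Borel. This proves (16).

### (B). Sufficiency of (10) for (9)

For each integer $k\ge C_0$ put $Q_k=\{x\in S:|x|\le k\}$. Choose $R_k\ge1$ such that $a(x)+\Psi(x,k+1)\le R_k$ on $Q_k$, apart from a set of measure at most $2^{-k}$. Put

$$\eta_k=\big(k^2R_k(1+\lambda(Q_k))\big)^{-1}.$$

Remove that set from $Q_k$. Then remove a further set of measure at most $2^{-k}$, so that $\Psi(x,\eta_k/2)$ is bounded on the remainder $G_k$. By the Borel–Cantelli lemma, almost every $x$ belongs to $G_k$ for all large $k$.

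Apply (15) with $t_0=\eta_k/2$ and $t_1=k+1$. There is a constant $B_k$ such that, for $x\in G_k$, $C_0\le C\le k$ and $\eta_k\le s\le k$,

$$b_{C,s}(x)\ge-kR_k,\qquad|b_{C,s}(x)|\le B_k.\tag{17}$$

For these $x$ and $s$, (14) gives

$$L(x,s,t)\le C_0\Psi(x,t)+a(x)+B_k(t+k).\tag{18}$$

Divide $G_k$ into finitely many Borel cells $\Delta$ with the following properties.

- Each cell has diameter at most $1/k$.
- Each cell is contained in or disjoint from each $G_K$, $C_0\le K\le k$.
- On each cell, $b_{C,s}$ oscillates by at most $\eta_k$, for every integer $C\in[C_0,k]$ and every multiple $s$ of $\eta_k$ in $(0,k]$.

The last requirement concerns finitely many bounded functions, so it can be met. Cells of measure zero will be ignored.

Let $N_\Delta$ be the number of observations in $\Delta$, and put

$$p_\Delta=\frac1{\lambda(\Delta)}\int_\Delta f,\qquad\hat p_\Delta=\frac{N_\Delta}{n\lambda(\Delta)},\qquad s_\Delta=\eta_k\big(\lceil\hat p_\Delta/\eta_k\rceil+1\big).$$

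Define $f_n=s_\Delta$ on each cell with $s_\Delta\le k$, and $f_n=g$ elsewhere. (Keeping a histogram away from zero is also the idea behind Barron's estimate; see [3].) If $|\hat p_\Delta-p_\Delta|\le\eta_k$ for all cells, then

$$p_\Delta\le s_\Delta\le p_\Delta+3\eta_k\qquad\text{for all cells }\Delta.\tag{19}$$

By Hoeffding's inequality, (19) fails with probability at most $2\sum_\Delta\exp(-2n\eta_k^2\lambda(\Delta)^2)$. Let $k=k(n)$ tend to infinity so slowly that, for large $n$, this bound is at most $n^{-2}$ and $B_k(1+k\lambda(Q_k))\le n$. This choice does not involve $f$.

Fix $f\in F_\psi$. By (16) and (18), for large $n$ every sample satisfies $m_{nL}\le c(f)+n$, where $c(f)<\infty$. Thus the failure of (19) contributes $O(1/n)$ to $M_{nL}$, and almost surely it occurs only finitely often. To prove (9) it is therefore enough to prove the following nonrandom statement.

*For each $k$, choose any positive multiples $s_\Delta$ of $\eta_k$ satisfying (19), and let $\phi_k$ be the resulting estimate. Then $\int L(x,\phi_k,f)\,dx\to0$.*

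Put $\sigma_k=\sum_\Delta s_\Delta I_\Delta$. Averaging over the cells, with value zero off $G_k$, is a contraction of $L_1$. It converges to the identity on continuous functions of compact support, hence on $L_1$. Since $\eta_k\lambda(Q_k)\to0$, we get $\sigma_k\to f$ in $L_1$. By passing to subsequences we may assume that $\sigma_k\to f$ almost everywhere.

Fix integers $C,K\ge C_0$. For $k\ge\max(C,K)$, divide $S$ into three sets:

- $H_k$, where the value $g$ is used;
- $U_k$, the union of the cells $\Delta\subset G_K$ with $\eta_K\le s_\Delta\le K$;
- $V_k$, the union of the other cells with $s_\Delta\le k$.

Almost every $x$ is outside $H_k$ for large $k$. By (16) and dominated convergence, the integral of the loss over $H_k$ tends to zero.

On $U_k$, inequality (18) with $K$ in place of $k$ supplies an integrable majorant on $G_K$. At almost every point where $f>0$, the loss tends to zero by (3). Almost every point where $f=0$ is outside $U_k$ for large $k$. Hence the integral over $U_k$ also tends to zero.

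On a cell $\Delta\subset V_k$ we use (14) with $s=s_\Delta$. Let $b_\Delta$ be one of the values of $b_{C,s_\Delta}$ on $\Delta$. By (17) and (19),

$$\int_\Delta b_{C,s_\Delta}(f-s_\Delta)\le\eta_k\int_\Delta(f+s_\Delta)+b_\Delta(p_\Delta-s_\Delta)\lambda(\Delta)\le\eta_k\int_\Delta f+4kR_k\eta_k\lambda(\Delta).$$

The sum of these bounds is at most $4/k$. Therefore

$$\int_{V_k}L(x,\phi_k,f)\le C\int_{V_k}\Psi(x,f)+\int a_C+\frac4k.\tag{20}$$

Let $D_K=(S\setminus G_K)\cup\{f\le\eta_K\}\cup\{f\ge K\}$. Almost every point outside $D_K$ lies in $U_k$ for large $k$. As $\Psi(x,f)$ is integrable, we conclude that

$$\limsup_{k\to\infty}\int L(x,\phi_k,f)\le C\int_{D_K}\Psi(x,f)+\int a_C.\tag{21}$$

As $K\to\infty$, the indicator of $D_K$ tends almost everywhere to that of $\{f=0\}$. On this set $\Psi(x,f)$ is almost everywhere finite, hence zero by (5). So the first term on the right of (21) tends to zero. Letting $C\to\infty$ and using (10) proves the statement, and with it (9).

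### (C). Necessity of (10) for (8)

Assume that (10) fails and that $f_n$ satisfies (8). We take $q\ge f_0$. We shall repeatedly insert a small piecewise constant part into a density, wait until the estimator has found it, and then replace it by a rapid oscillation with the same local mean. The invisibility of rapid oscillations underlies Donoho [9]. Alternating constructions against a given estimator were used by Adams and Nobel [2] for ergodic data.

*Room for the perturbations.* There are $\varepsilon>0$ and bounded Borel sets $S_1\subset S_2\subset\cdots$, covering almost all of $S$, such that

$$\int_{S\setminus U}a_C>\varepsilon\ \text{ for all } C,\quad\text{whenever } U\text{ lies in some }S_j\text{ and }\int_Uq\le\varepsilon.\tag{22}$$

To see this, let $a_\infty=\lim_{C\to\infty}a_C$. If $a_\infty$ is not almost everywhere zero, take $S_j=\{x\in S:|x|\le j\}$ and $2\varepsilon<\int\min(a_\infty,q)$. If $a_\infty=0$ almost everywhere, then $\int a_C=\infty$ for all $C$, since otherwise dominated convergence would give (10). In that case take $\varepsilon=1$ and $S_j=\{x\in S:|x|\le j,\ a_j(x)\le1\}$. Then $\int_{S\setminus S_j}a_C=\infty$ for $C\ge j$, hence for all $C$.

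*Adjusting the total mass.* Choose $R_0$ in some $S_j$ with $\int_{R_0}q\le\varepsilon/2$ and $\int_{R_0}f_0=2\beta>0$. Choose $R\subset R_0$ with $\lambda(R)\ge\lambda(R_0)/2$ and $\int_Rf_0\ge\beta$, such that $\psi(x,t)$ is bounded for

$$x\in R,\qquad\beta/(2\lambda(R_0))\le t\le2/\lambda(R_0).$$

Let $Z=\{x:\psi(x,0)=0\}$. On $S\setminus R$ define $u_0=f_0I_{S\setminus Z}$. For $u\ge0$ on $S\setminus R$ with $\|u-u_0\|_1\le\beta/2$, let $[u]$ be the density which equals $u$ off $R$ and is constant on $R$. This constant lies in the range of $t$ just displayed. Consequently

$$[u]\in F_\psi\ \text{ if }\int_{S\setminus R}\psi(x,u)<\infty,\qquad\|[u]-[u']\|_1\le2\|u-u'\|_1.\tag{23}$$

*The induction.* We construct disjoint sets $W_k$, each lying in some $S_j\setminus R$, and positive functions $v_k$ on $W_k$, such that

$$\int_{W_k}\Psi(x,v_k)\le2\delta_k.\tag{24}$$

The numbers $\delta_k>0$ are chosen successively. They are subject to $\sum\delta_k\le\min(\varepsilon,\beta)/4$, and to a bound on $\sum_{i>k}\delta_i$ imposed at the end of step $k$. Let $u_k$ equal $v_i$ on $W_i$ for $i\le k$, and $u_0$ elsewhere. Since $u_0\le q$, (24) implies

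$$\int_{W_k}q\le2\delta_k,\qquad\|u_k-u_{k-1}\|_1\le2\delta_k.\tag{25}$$

At step $k$, (22) applies to $U=R\cup W_1\cup\dots\cup W_{k-1}$. Take $C=\varepsilon/\delta_k$. Enumerate the rational two-point laws as $Y_1,Y_2,\dots$, and put $L_N=\min(L,N)$. By monotone convergence, for some $N$,

$$\int_{S_N\setminus U}\ \max_{i\le N}\big(EL_N(x,EY_i,Y_i)-C\,E\Psi(x,Y_i)\big)^+dx>\varepsilon .$$

Let $T\subset S_N\setminus U$ be the set where the integrand is positive. For $x\in T$, let $Y_x$ be the first $Y_i$ attaining the maximum, and put $\mu(x)=EY_x>0$. Then $EL_N(x,\mu(x),Y_x)>C\,E\Psi(x,Y_x)$ on $T$. Since $\lambda$ has no atoms, we can shrink $T$ so that $\psi(x,\mu(x))$ is bounded on $T$ and

$$\int_TEL_N(x,\mu(x),Y_x)\,dx=\varepsilon,\qquad\int_TE\Psi(x,Y_x)\,dx\le\delta_k.\tag{26}$$

For $x\in T\setminus Z$ both values of $Y_x$ are positive, because $E\Psi(x,Y_x)<\infty$.

Let $u'$ equal $\mu$ on $T$ and $u_{k-1}$ elsewhere. On $T$ we have $u_{k-1}=u_0$ and $|\mu-u_0|\le E\Psi(x,Y_x)$. Hence $\|u'-u_{k-1}\|_1\le\delta_k$, and $f'=[u']$ is defined and belongs to $F_\psi$. Put

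$$\xi_n=\int_TEL_N(x,f_n(x),Y_x)\,dx,$$

where the expectation is over $Y_x$ only.

By (8), under $f'$ we have $m_{nL}\to0$ almost surely along a subsequence. Fix a sample sequence for which this happens. Every further subsequence contains one along which $L(x,f_n(x),\mu(x))\to0$ almost everywhere on $T$. Along it, $f_n\to\mu$ almost everywhere on $T$ by (4), and $\xi_n\to\varepsilon$ by (3), (26) and bounded convergence. Thus $\xi_n\to\varepsilon$ almost surely along the first subsequence. We may therefore fix $n=n_k>n_{k-1}$ such that

$$P_{f'}(\xi_n>\varepsilon/2)>1-1/k.\tag{27}$$

Now we introduce the oscillation. Let $t_0(x)<t_1(x)$ be the values of $Y_x$, and let $\theta(x)$ be the probability of $t_1(x)$. These three functions take finitely many values. For an integer $l$, put $y_l(x)=t_1(x)$ if the fractional part of $lx^{(1)}$ is less than $\theta(x)$, and $y_l(x)=t_0(x)$ otherwise. Here $x^{(1)}$ is the first coordinate of $x$. By the Riemann–Lebesgue lemma for bounded periodic functions,

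$$\lim_{l\to\infty}\int_TH(x,y_l(x))\,dx=\int_TEH(x,Y_x)\,dx\tag{28}$$

whenever $H(x,t_0(x))$ and $H(x,t_1(x))$ are integrable on $T$.

Let $u^{(l)}$ equal $y_l$ on $T$ and $u_{k-1}$ elsewhere. The function $y_l$ vanishes only at points of $Z$, where $u_0$ vanishes too. So $u^{(l)}$ differs from $u_{k-1}$ only on $\{x\in T:y_l(x)>0\}$. By (26) and (28), $\int_T\Psi(x,y_l)\le2\delta_k$ for large $l$. For such $l$ the density $f^{(l)}=[u^{(l)}]$ is defined.

For every value of $(X_1,\dots,X_n)$, (28) gives $\int_TL_N(x,f_n,y_l)\to\xi_n$. By (27), there is $l_0$ such that the event

$$\Gamma_k=\Big\{\int_TL_N(x,f_n,y_l)\,dx>\varepsilon/2\ \text{ for all } l\ge l_0\Big\}\subset S^n$$

has $P_{f'}(\Gamma_k)>1-1/k$.

The differences $f^{(l)}-f'$ are uniformly bounded and vanish off the bounded set $T\cup R$. By (28), their integrals over any Borel set tend to zero. Thus the $n$-fold product densities have a common integrable majorant, and their integrals converge on every measurable rectangle. Approximating $\Gamma_k$ by finite unions of rectangles gives $P_{f^{(l)}}(\Gamma_k)\to P_{f'}(\Gamma_k)$.

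Fix a large $l\ge l_0$, and take $W_k=\{x\in T:y_l(x)>0\}$ and $v_k=y_l$ on $W_k$. Then (24) holds, $u_k=u^{(l)}$, and

$$P_{[u_k]}(\Gamma_k)>1-1/k.\tag{29}$$

To finish step $k$, require $\sum_{i>k}\delta_i$ to be so small that

$$4n_k\sum_{i>k}\delta_i\le\frac1k,\qquad N\,\lambda\Big(T\cap\bigcup_{i>k}W_i\Big)\le\frac\varepsilon4.\tag{30}$$

The second bound can be secured in advance by (25), since $q>0$ and $\lambda(T)<\infty$.

*The limit.* Let $u$ equal $v_k$ on $W_k$ for every $k$, and $u_0$ elsewhere. By (23)–(25), $f=[u]$ belongs to $F_\psi$. On the set $T$ of step $k$, $f$ agrees with the chosen $y_l$ outside $\bigcup_{i>k}W_i$. Hence, by (30), the loss $m_{n_kL}$ computed for $f$ is at least $\varepsilon/4$ on $\Gamma_k$. Also, by (23), (25) and (30),

$$|P_f(\Gamma_k)-P_{[u_k]}(\Gamma_k)|\le n_k\|f-[u_k]\|_1\le1/k .$$

Together with (29), this gives $P_f(m_{n_kL}\ge\varepsilon/4)\to1$, contrary to (8). Theorem 1 is proved.

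### (D). Sufficiency and necessity of (12)

Take $q=1$, so that $a_C$ and $b_{C,s}$ are constants. By (15) there is $B_k\ge1$ with $|b_{C,s}|\le B_k$ for $C_0\le C\le k$ and $1/k\le s\le k$. For such $s$, (18) holds on all of $S$.

Assume (12), and put $\tau_n=(nh_n)^{-1/2}+n^{-1/4}$. By the Cauchy–Schwarz inequality, $E\|\hat f_n-E\hat f_n\|_1\le(nh_n)^{-1/2}$. We use McDiarmid's inequality [13]: if each of $n$ independent arguments can change a function by at most $2/n$, the function exceeds its mean by $z$ with probability at most $e^{-nz^2/2}$. It shows that

$$\|\hat f_n-E\hat f_n\|_1\le\tau_n\tag{31}$$

fails with probability at most $e^{-\sqrt n/2}$.

Choose $k=k_n\to\infty$ with $kB_k\tau_n\to0$. By (18), $m_{nL}\le c(f)+2n^{1/4}$ for large $n$. As in (B), it is enough to show that the loss tends to zero along any sequence of histograms satisfying (31). Such a sequence tends to $f$ in $L_1$, so we may assume that $\hat f_n$, and hence $f_n$, tends to $f$ almost everywhere.

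We repeat the argument leading to (21), with $G_K=S$, with $1/K$ in place of $\eta_K$, and with $H_k$ empty. Only the linear term of (14) needs a new bound. Let $\hat p_\Delta$ and $s_\Delta$ be the heights before and after clipping, and write

$$p_\Delta-s_\Delta=(p_\Delta-\hat p_\Delta)+(\hat p_\Delta-s_\Delta).$$

The first differences contribute at most $B_k\tau_n$ in total. The second differences vanish except on clipped cells.

- Where $\hat p_\Delta<1/k$, (15) with $t_1=2$ gives $b_{C,1/k}\ge-(C\Psi(2)+a)$. These cells contribute at most $(C\Psi(2)+a)/k$.
- Where $\hat p_\Delta>k$, (15) with $t_0=1$ gives $b_{C,k}\le(C\Psi(1)+a)/(k-1)$. Since $\int\hat f_n=1$, these cells contribute at most $(C\Psi(1)+a)/(k-1)$.

So for fixed $C$, (20) holds with $o(1)$ in place of $4/k$, and (9) follows.

Conversely, assume (8), and take $f(x)=\prod_i(\tfrac12+x^{(i)})$. This density lies between $2^{-d}$ and $2^d$, so it belongs to $F_\psi$. By (4) and the subsequence argument used in (C), $f_n\to f$ in $P\times\lambda$ measure. Since $k_n\to\infty$, the same is true of $\hat f_n$.

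If some $h_{in}$ did not tend to zero, it would be constant along a subsequence. Then $f$ would be a step function of $x^{(i)}$, which it is not. Hence $\max_ih_{in}\to0$. If $nh_n$ were bounded along a subsequence, then $P(\hat f_n(x)=0)\ge(1-2^dh_n)^n$ would stay away from zero along it, uniformly in $x$. This is incompatible with $\hat f_n\to f\ge2^{-d}$. Theorem 2 is proved.

### (E). Verification of (10) in the Corollary

We write $\mu=EY$ and $EL=EL(x,\mu,Y)$.

(a) Here $\psi=wt^r+vt$. If $r\ge1$, then $E|Y-\mu|^r\le2^rEY^r$, so $a_C=0$ for $C\ge2^r$. If $r<1$, then $|Y-\mu|^r\le Y^r+\mu^r$, and for $C\ge1$

$$a_C\le\sup_{\mu>0}\{w\mu^r-C(1+v)\mu\}=(1-r)\,r^{r/(1-r)}\,w^{1/(1-r)}\big(C(1+v)\big)^{-r/(1-r)}.$$

This is an equality. Indeed, let $Y=\mu/\theta$ with probability $\theta$, and $Y=0$ otherwise. As $\theta\to0$, we have $EL\to w\mu^r$ and $E\Psi\to(1+v)\mu$. All the assertions of (a) follow.

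(b) Put $\varphi(t)=\Phi(t)+t$, and assume the stated inequality. Let $Y$ take the values $t_0<t_1$, the larger with probability $\theta$. Since $(1-\theta)(\mu-t_0)=\theta(t_1-\mu)\le\theta t_1$,

$$EL\le\theta\Phi(t_1)+(1-\theta)(\mu-t_0)K\varphi(t_1)/t_1\le(1+K)E\varphi(Y).$$

Hence $a_{1+K}=0$.

Conversely, if $a_C$ is integrable on $R^d$, then $a_C+Cq$ has infimum zero, so $EL\le CE\varphi(Y)$ for every $Y$. For $s\le t/2$, let $Y=t$ with probability $s/t$, and $Y=0$ otherwise. This gives $\Phi(s)/s\le2C\varphi(t)/t$. For $t/2<s<t$, monotonicity gives $\Phi(s)/s\le2\Phi(t)/t$.

(c) Take $q\le1$. We have $EL\le E(Y\log^+Y)+\mu\log(1/\mu)$. If $Y$ has the values $0$ and $1$, then $EL=\mu\log(1/\mu)$ and $E\Psi\le(v+2)\mu$. Maximizing over $\mu$, we get for $C\ge1$

$$e^{-1-C(v+2)}\le a_C\le e^{-1-C(v+1)},$$

which proves (c).

(d) For the loss (13), $EL=\mu^{1-\alpha}EY^\alpha-\mu$. On the cube take $q=1$.

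Suppose that $\kappa(p-\alpha)+p(2-\alpha)\ge1$. This forces $p>\alpha$. Put $\rho=(\alpha-1)/(p-1)\in(0,1)$ and $\nu=2-\alpha-\rho$. The assumed inequality then reads $\kappa(1-\rho)+\nu\ge0$. By Hölder's inequality,

$$EL\le\mu^{\nu}(EY^p)^\rho .$$

If $\nu\ge0$, then $EL\le(E\Psi)^{2-\alpha}$ with $0<2-\alpha<1$, so $a_C\to0$. If $\nu<0$, then $\kappa>0$, $E\Psi\ge1$, and $\mu^{-\kappa}\le EY^{-\kappa}$ by Jensen's inequality. Hence $EL\le(E\Psi)^{\rho-\nu/\kappa}\le E\Psi$, and $a_1=0$.

Suppose instead that $\zeta=1-\kappa(p-\alpha)-p(2-\alpha)>0$. For $t>1$ put $z=t^{-(p-1)/(1+\kappa)}$. Let $Y=t$ with probability $z/t$, and $Y=z$ otherwise. Then $z\le\mu\le2z$ and $zt^{p-1}=z^{-\kappa}\geq 1$, so

$$E\Psi\le6z^{-\kappa},\qquad EL\ge2^{1-\alpha}z^{2-\alpha}t^{\alpha-1}-2=2^{1-\alpha}z^{-\kappa}t^{\zeta/(1+\kappa)}-2 .$$

Letting $t\to\infty$ shows that $a_C=\infty$ for every $C$.

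Finally, let $\alpha\ge2$ and $\psi(x,0)=0$. If $Y=1$ with probability $\theta$ and $Y=0$ otherwise, then $EL\ge1-\theta$ and $E\Psi=\theta\Psi(x,1)$. Letting $\theta\to0$ gives $a_C(x)\ge1$ for all $C$. If this happens on a set of positive measure, (10) fails. This proves the Corollary. ∎

**Remark.** Since $g$ is integrable, the estimator of (B) also converges to $f$ in $L_1$ almost surely, so its integral tends to one. In cases (a), (c) and (d) it can therefore be divided by its integral, giving a probability density whose loss still tends to zero almost surely. Classes defined by a fixed bound on $f$ are excluded by (5), and Theorem 1 makes no assertion about them.
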